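# SEMI-CONVEX FUNCTIONS AND PERTURBATIONS THAT ARE REGULAR ON LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Zlateva proved that the difference of a semi-convex function and a regular locally Lipschitz function on a Banach space is determined, up to a constant, by its Clarke–Rockafellar subdifferential. We find how far regularity can be relaxed when it is tested on lines only. It suffices that the restriction of the locally Lipschitz perturbation to each line be regular except at one point. In every infinite dimensional space two exceptional points are too many: there is a 1-Lipschitz function, $C^\infty$ on each line except at two points at most, whose sum with the indicator of a compact convex set has the largest possible subdifferential everywhere on that set. In finite dimensions the exact condition is regularity almost everywhere on each line.

*Mathematics Subject Classification:* Primary 49J52; Secondary 46G05, 46A55.

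*Key words:* integrability, semi-convex function, regularity on lines, Poulsen simplex.

## 1. Introduction

A proper lower semicontinuous function $f$ on a Banach space is *integrable* if every proper lower semicontinuous $u$ with $\partial u\subset\partial f$ equals $f$ plus a constant. Here $\partial$ is the Clarke–Rockafellar subdifferential. We say that a locally Lipschitz function $g$ *preserves integrability* if $v+g$ is integrable for every semi-convex $v$.

Ivanov and Zlateva [6, Theorem 5.2] showed that $-g$ preserves integrability whenever $g$ is regular. Their proof reduces the problem to lines, and their paper ends by proposing a weaker hypothesis, imposed line by line. They also showed that semi-convexity with a given modulus can be checked on restrictions to lines [6, Theorem 3.9]. This raises the question of which properties of the *restrictions* of $g$ to lines make it preserve integrability.

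Large classes of integrable functions have been found since. Among them are the essentially smooth functions of Borwein and Moors [1], the essentially directionally smooth functions of Thibault and Zagrodny [13], and the upper semismooth functions of Lassonde [7], [8]. These classes are defined through derivatives or subgradients at points off the line under consideration. The same is true of the primal lower regular functions studied in [5].

The closest work with hypotheses on restrictions alone is due to Zajíček [15, Proposition 7.5]. It treats locally Lipschitz functions on Asplund spaces that are essentially smooth on many lines. It does not cover the addition of a convex function whose domain has empty interior, and this is the case in which the answer changes.

Call a point of a line *singular* for $g$ if the restriction of $g$ to that line is not regular there.

In Section 2 we reduce integrability of $v+g$ to a differential inequality on the domain of $v$.

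In Section 3 we prove that, in any Banach space, a locally Lipschitz function with at most one singular point on each line preserves integrability.

Section 4 deals with singular sets of measure zero. A locally Lipschitz function can preserve integrability only if its singular points form a null set on each line. In finite dimensions this is also sufficient. In any Banach space of dimension at least two, an almost everywhere condition on restrictions to *planes* is sufficient. We also observe that the hypothesis proposed at the end of [6] has to be corrected.

Section 5 contains the main examples. In every infinite dimensional Banach space there is a Lipschitz function with at most two singular points on each line that does not preserve integrability. In the first example the subdifferential of the sum is maximal at every point of its domain. In the second the perturbation is everywhere Fréchet differentiable, and every finite dimensional section of the sum is semi-convex.

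**Notations.** $X$ is a real Banach space and $B_X$ its closed unit ball. For a proper lower semicontinuous $f$ and $x\in\operatorname{dom}f$,
$$f^\circ(x;h)=\lim_{\varepsilon\downarrow0}\ \limsup_{y\to_f x,\ t\downarrow0}\ \inf_{\|h'-h\|\le\varepsilon}\frac{f(y+th')-f(y)}{t},$$
and $\partial f(x)=\{p\in X^*:p\le f^\circ(x;\cdot)\}$. Here $y\to_f x$ means that $y\to x$ and $f(y)\to f(x)$. Off $\operatorname{dom}f$ the subdifferential is empty. A locally Lipschitz $g$ is *regular* at $x$ if its one-sided directional derivatives at $x$ exist and equal $g^\circ(x;\cdot)$, see [3].

For a closed convex set $C$ we write $\iota_C$ for its indicator function. The tangent cone $T_C(x)$ is the closed cone generated by $C-x$, and $N_C(x)$ is its polar.

The slope of a function $F$ on a nondegenerate interval $I=[s,t]$ is
$$F[I]=F[s,t]=\frac{F(t)-F(s)}{t-s}.$$
If a locally Lipschitz $F:\mathbb R\to\mathbb R$ is both regular and differentiable at $\tau$, then it is *strictly differentiable* there. That is, $F[s,t]\to F'(\tau)$ as $s,t\to\tau$.

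Let $\varphi:X\to\mathbb R$ be even, convex and continuous, with $\varphi(0)=0$ and Gâteaux derivative $\varphi'(0)=0$. Following [6], a proper lower semicontinuous $v$ is *semi-convex* if, for some such $\varphi$,
$$\langle p-q,x-y\rangle\ge-\varphi(x-y)\quad\text{whenever }p\in\partial v(x),\ q\in\partial v(y).$$
Proper lower semicontinuous convex functions are semi-convex. Beyond lower semicontinuity, the only property of $v$ we use is the following [6, Theorem 3.9]: $\operatorname{dom}v$ is convex, and
$$v((1-\lambda)x+\lambda y)\le(1-\lambda)v(x)+\lambda v(y)+2\lambda(1-\lambda)\varphi(y-x)\tag{1.1}$$
for $x,y\in\operatorname{dom}v$ and $\lambda\in(0,1)$.

We also need Zagrodny's mean value theorem and the density of the domain of the subdifferential.

**Theorem 1.1** ([14], [11]; for (b) see [7, Theorem 4]). *Let $u$ be proper and lower semicontinuous on $X$.*

(a) *Let $a\in\operatorname{dom}u$, $b\ne a$, and let $r\le u(b)$ be real. Then there are $c\in[a,b)$, $x_n\to_u c$ and $p_n\in\partial u(x_n)$ such that*
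$$\liminf_n\langle p_n,b-x_n\rangle\ge\frac{\|b-c\|}{\|b-a\|}\,(r-u(a)).$$

(b) *For each $x\in\operatorname{dom}u$ there are $x_n\in\operatorname{dom}\partial u$ with $x_n\to_u x$.*

## 2. Reduction to the domain

For a locally Lipschitz $g:X\to\mathbb R$, a convex set $D$ and $x\in\overline D$, put
$$g_D^\circ(x;h)=\limsup_{D\ni y\to x,\ t\downarrow0}\frac{g(y+th)-g(y)}{t}.$$
This function is upper semicontinuous in $(x,h)$ and positively homogeneous in $h$. If $g$ is $L$-Lipschitz near $x$, then $|g_D^\circ(x;h)|\le L\|h\|$.

**Lemma 2.1.** *Let $g$ be locally Lipschitz.*

(a) *If $v$ is semi-convex, $D=\operatorname{dom}v$, $b\in D$ and $p\in\partial(v+g)(x)$, then*
$$\langle p,b-x\rangle\le v(b)-v(x)+2\varphi(b-x)+g_D^\circ(x;b-x).$$

(b) *If $C$ is closed and convex and $x\in C$, then $(\iota_C+g)^\circ(x;h)$ equals $g_C^\circ(x;h)$ for $h\in T_C(x)$ and $+\infty$ otherwise.*

*Proof.* (a) Put $f=v+g$. If $y\to_f x$, then $y\in D$ and $v(y)\to v(x)$. In the definition of $f^\circ(x;b-x)$ use the direction $h'=b-y$. By (1.1),
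$$\frac{f(y+th')-f(y)}t\le v(b)-v(y)+2\varphi(b-y)+\frac{g(y+th')-g(y)}t .$$
Since $h'\to b-x$, passing to the upper limit gives the inequality.

(b) Let $h\notin T_C(x)$. For $y=x$ and $\varepsilon<\operatorname{dist}(h,T_C(x))$, the infimum in the definition is $+\infty$.

Let $h\in T_C(x)$ and $\varepsilon>0$. Choose $\lambda>0$ and $b\in C$ with $\|\lambda(b-x)-h\|<\varepsilon$. For $y\in C$ near $x$ and $t\le1/\lambda$, the direction $h'=\lambda(b-y)$ satisfies $\|h'-h\|\le\varepsilon$ and $y+th'\in C$. So, for small $t$, the infimum is finite. It differs from $(g(y+th)-g(y))/t$ by at most $L\varepsilon$, where $L$ is a Lipschitz constant of $g$ near $x$. $\square$

**Definition 2.2.** *A* defect *of $g$ on a convex set $D$ is a locally Lipschitz function $w:D\to\mathbb R$ with the following property. For every affine map $\ell(t)=a+th$,*
$$(w\circ\ell)'(t)+(g\circ\ell)'(t)\le g_D^\circ(\ell(t);h)\tag{2.1}$$
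*almost everywhere on each interval that $\ell$ maps into $D$.*

The next statement is a variant of the enlarged inclusion theorem of Thibault and Zagrodny [12].

**Proposition 2.3.** *Let $v$ be semi-convex, $D=\operatorname{dom}v$, and $g$ locally Lipschitz. Let $u$ be proper and lower semicontinuous with $\partial u\subset\partial(v+g)$. Then $\operatorname{dom}u=D$, and $u-v-g$ is a defect of $g$ on $D$. In particular, $v+g$ is integrable if all defects of $g$ on $D$ are constant.*

*Proof.* Take distinct $a,b\in D$ and put $h=b-a$, $\ell(t)=a+th$. On $[0,1]$ consider
$$U=u\circ\ell,\qquad V=v\circ\ell,\qquad \gamma(t)=g_D^\circ(\ell(t);h).$$
The function $\gamma$ is bounded and upper semicontinuous. The function $V$ is bounded, by lower semicontinuity and (1.1).

Applying (1.1) on $[c,1]$ gives $V[c,t]\le V[c,1]+2\varphi(h)$. Hence there is a constant $M\ge0$ such that
$$V[c,t]\le\frac{M}{1-c},\qquad 0\le c<t\le1.\tag{2.2}$$
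Together with the symmetric estimate and lower semicontinuity, this shows that $V$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$.

Let $0\le s<t\le1$, $U(s)<\infty$, and let $r\le U(t)$ be real. Apply Theorem 1.1(a) on $[\ell(s),\ell(t)]$, and estimate $\langle p_n,\ell(t)-x_n\rangle$ by Lemma 2.1(a). Since $v$ is lower semicontinuous and $g_D^\circ$ is upper semicontinuous, we get $c\in[s,t)$ with
$$\frac{t-c}{t-s}\,(r-U(s))\le V(t)-V(c)+2\varphi((t-c)h)+(t-c)\gamma(c).$$
The quotient $\varphi(\lambda h)/\lambda$ is nondecreasing in $\lambda>0$, so
$$U(t)-U(s)\le(t-s)\sup_{s\le c<t}\big(V[c,t]+\gamma(c)\big)+2\varphi((t-s)h).\tag{2.3}$$

Suppose now that $a\in\operatorname{dom}u$. By (2.2) and (2.3), $U$ is finite on $[0,1)$ and continuous at $0$. The same inequalities, used also with $a$ and $b$ interchanged, show that $U$ is locally Lipschitz on $(0,1)$.

At a point $t$ where $U$ and $V$ are differentiable, divide (2.3) by $t-s$ and let $s\uparrow t$. Do the same for the opposite orientation. As $\varphi'(0)=0$, we obtain
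$$-g_D^\circ(\ell(t);-h)\le U'(t)-V'(t)\le g_D^\circ(\ell(t);h).\tag{2.4}$$
Thus $U$ is bounded on $(0,1)$, and $b\in\operatorname{dom}u$ by lower semicontinuity.

The set $\operatorname{dom}\partial u$ is nonempty and lies in $D\cap\operatorname{dom}u$, so we have proved that $D\subset\operatorname{dom}u$. The argument therefore applies to all $a,b\in D$, and $U$ is continuous at both endpoints. By (2.4), if $g$ is $L$-Lipschitz on an open ball, then $u-v$ is $L$-Lipschitz on the part of $D$ in that ball. Also, (2.4) gives (2.1) for $w=u-v-g$.

Finally, let $x\in\operatorname{dom}u$. Theorem 1.1(b) gives $x_n\in D$ with $x_n\to_u x$. The sequence $(u-v)(x_n)$ is bounded, hence so is $v(x_n)$. Therefore $x\in D$. $\square$

## 3. One singular point

**Theorem 3.1.** *Let $g_1,g_2$ be locally Lipschitz functions on a Banach space $X$. Assume that each line contains at most one point that is singular for $g_1$ or for $g_2$. Then $g_1-g_2$ preserves integrability.*

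The restriction of a regular function to a line is regular. So the case $g_1=0$ contains [6, Theorem 5.2].

*Proof.* Put $g=g_1-g_2$, and suppose that $g$ has a nonconstant defect $w$ on a convex set $D$. We shall construct a line with two singular points by moving the two ends of a segment in turn. The theorem then follows from Proposition 2.3.

Let $\mathcal L$ be the Banach space of affine maps $\ell:\mathbb R\to X$, normed by $\|\ell(0)\|+\|\ell'\|$. Given $\varepsilon>0$, call a triple $(\ell,I,J)$ *steep* if $I,J$ are disjoint nondegenerate compact intervals and
$$\ell(I\cup J)\subset D,\qquad (w\circ\ell)[I]>\varepsilon,\qquad (w\circ\ell)[J]>\varepsilon.$$
Along some segment in $D$ the derivative of $w$ is positive on a set of positive measure. So we can fix $\varepsilon>0$ for which a steep triple exists.

Let $O_k$ be the set of pairs $(\ell,\tau)\in\mathcal L\times\mathbb R$ for which there exist $r\in(0,1/k)$ and nondegenerate compact intervals $P,Q\subset(\tau-1/k,\tau+1/k)$ such that
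$$\big|(g_i\circ\ell)[\tau,\tau+r]-(g_i\circ\ell)[\tau-r,\tau]\big|<1/k,\qquad i=1,2,\tag{3.1}$$
$$(g\circ\ell)[P]-(g\circ\ell)[Q]>\varepsilon.\tag{3.2}$$
Each $O_k$ is open.

If $(\ell,\tau)$ belongs to all $O_k$, then $\ell$ is nonconstant by (3.2), and $\ell(\tau)$ is singular for $g_1$ or $g_2$. Indeed, suppose both $g_i\circ\ell$ are regular at $\tau$. Their one-sided derivatives then exist, and (3.1) shows that they are differentiable at $\tau$. Hence they are strictly differentiable there, which contradicts (3.2).

**Claim.** *Let $(\ell,I,J)$ be steep and $k\in\mathbb N$. Every neighbourhood of $\ell$ contains a map $\tilde\ell$ such that, for some interval $\tilde J\subset J$, the triple $(\tilde\ell,I,\tilde J)$ is steep and $\{\tilde\ell\}\times\tilde J\subset O_k$.*

Write $h=\ell'$. Choose $t$ in the interior of $J$ at which $w\circ\ell$, $g_1\circ\ell$ and $g_2\circ\ell$ are differentiable, (2.1) holds, and $(w\circ\ell)'(t)>\varepsilon$. Then
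$$m:=g_D^\circ(\ell(t);h)>(g\circ\ell)'(t)+\varepsilon.$$
Fix $r\in(0,1/(2k))$ so small that (3.1) holds at $(\ell,t)$ and that $(g\circ\ell)[Q]<m-\varepsilon$ for $Q=[t,t+r]$.

Next choose $\tilde J\subset J$ with one endpoint at $t$, lying on the side of $t$ that faces $I$. Take it shorter than $1/(2k)$, and so short that $(w\circ\ell)[\tilde J]>\varepsilon$ and that (3.1) holds, with the same $r$, at $(\ell,\tau)$ for all $\tau\in\tilde J$.

There are $y_n\in D$ with $y_n\to\ell(t)$, and $\rho_n\downarrow0$, such that
$$\frac{g(y_n+\rho_nh)-g(y_n)}{\rho_n}\to m.$$
Let $s$ be the endpoint of $I$ farther from $t$. Define $\ell_n\in\mathcal L$ by $\ell_n(s)=\ell(s)$ and $\ell_n(t)=y_n$. Then $\ell_n\to\ell$. The interval between $s$ and $t$ contains $I\cup\tilde J$, and $\ell_n$ maps it into $D$. Since $\ell_n'\to h$ and $g$ is Lipschitz near $\ell(t)$,
$$(g\circ\ell_n)[t,t+\rho_n]\to m.$$

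For large $n$ the triple $(\ell_n,I,\tilde J)$ is therefore steep. Moreover, for all $\tau\in\tilde J$ the pair $(\ell_n,\tau)$ satisfies (3.1) and (3.2), with $r$ and $Q$ as above and $P=[t,t+\rho_n]$. This proves the Claim.

Since $\tilde J$ is compact and $O_k$ is open, $\mathcal B\times\tilde J\subset O_k$ for all sufficiently small closed balls $\mathcal B$ centred at $\tilde\ell$. Steepness is symmetric in the two intervals. For $k=1,2,\dots$ apply the Claim first to one interval and then to the other, each time choosing the new ball inside the preceding one.

We obtain nested closed balls $\mathcal B_k\subset\mathcal L$ with radii tending to zero. We also obtain nested compact intervals $I_k\subset I$ and $J_k\subset J$, and
$$\mathcal B_k\times(I_k\cup J_k)\subset O_k.$$
Take $\ell_*\in\bigcap\mathcal B_k$, $\sigma\in\bigcap I_k$ and $\tau\in\bigcap J_k$. Then $\sigma\ne\tau$, and both $(\ell_*,\sigma)$ and $(\ell_*,\tau)$ belong to every $O_k$. So the line $\ell_*(\mathbb R)$ has two points that are singular for $g_1$ or $g_2$, a contradiction. $\square$

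The proof uses only one consequence of regularity: the one-sided derivatives exist, and if they agree then the function is strictly differentiable. Thus the theorem also applies, for instance, to locally Lipschitz functions that are differences of convex functions on each line.

The following example shows that the hypothesis of Theorem 3.1 does not imply the conditions on off-line derivatives recalled in the Introduction. Bumps accumulating tangentially are a standard device in the study of functions continuous on lines, see [16].

**Example 3.2.** Let $K\subset[0,1]$ be a Cantor set of positive measure. Let $m_n$ and $l_n$ be the midpoints and lengths of its bounded gaps. Put $z_n=(m_n,l_n^2)\in\mathbb R^2$ and $r_n=l_n^2/4$. For a nonzero $C^\infty$ function $\beta$ supported in the unit disc, let
$$g(z)=\sum_n r_n\beta\big((z-z_n)/r_n\big).$$
The supporting discs are disjoint, so $g$ is Lipschitz. They accumulate only at $K\times\{0\}$, and they miss the horizontal axis. A line through a point of $K\times\{0\}$ can meet the $n$-th disc only if its slope is at most $5l_n$ in absolute value. Hence every line meets only finitely many discs, and $g$ is $C^\infty$ on every line.

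On the other hand, $g$ vanishes on the horizontal axis. In every disc the first partial derivative of $g$ takes the same positive and negative values. For almost every $t\in K$ the discs approach $(t,0)$ tangentially from the right. At such points neither $g$ nor $-g$ is regular, or upper semismooth in the direction $(1,0)$ in the sense of [7].

## 4. Null sets of singular points

We begin with a necessary condition. For $X=\mathbb R$ the argument is well known, see [1].

**Proposition 4.1.** *If the singular points of a locally Lipschitz $g$ on a line $L$ do not form a null set, then $\iota_L+g$ is not integrable.*

*Proof.* Let $\ell$ parametrize $L$. Put $G=g\circ\ell$, $\alpha=-G^\circ(\cdot;-1)$ and $\beta=G^\circ(\cdot;1)$. Then $\alpha\le G'\le\beta$ almost everywhere, and $\alpha<\beta$ at every singular point. So one of $\alpha,\beta$ differs from $G'$ on a set of positive measure. Let $F$ be an indefinite integral of that function. Then $F-G$ is not constant.

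We have $\alpha\le F'\le\beta$ almost everywhere, with $\alpha$ lower and $\beta$ upper semicontinuous. Hence $F^\circ(t;\pm1)\le G^\circ(t;\pm1)$ for all $t$. Extend $F\circ\ell^{-1}$ to a locally Lipschitz function $q$ on $X$ by composing it with a continuous affine projection onto $L$. By Lemma 2.1(b), $\partial(\iota_L+q)\subset\partial(\iota_L+g)$. $\square$

The closing remark of [6] states that Theorem 5.2 there remains true if the maps $t\mapsto\langle\partial g(x+th),h\rangle$ are minimal cuscos. The familiar example $g=\operatorname{dist}(\cdot,K)$ on $\mathbb R$, with $K$ a Cantor set of positive measure, shows that this is not enough. Its subdifferential is a minimal cusco, being generated by the values $\pm1$ on the open intervals where $g$ is affine. But $\partial g=[-1,1]$ on $K$, while $g'=0$ almost everywhere on $K$. So $-g$ is not integrable. The remark becomes correct if the maps are required to be single valued almost everywhere; this follows from (2.1).

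The category argument in the next proof is of the kind used by Zajíček [15].

**Theorem 4.2.** *Let $g$ be locally Lipschitz, with a null set of singular points on each line. Let $v$ be a semi-convex function whose domain has nonempty interior relative to its closed affine hull. Then $v+g$ is integrable.*

*Proof.* Let $w$ be a defect of $g$ on $D=\operatorname{dom}v$, and let $\Omega$ be the relative interior of $D$. For $a,b\in\Omega$ put $\ell(\tau)=a+\tau(b-a)$. For rational $0\le s<t\le1$, let $M_{s,t}(a,b)$ be the supremum of the slopes of $g\circ\ell$ on subintervals of $[s,t]$.

The functions $M_{s,t}$ are finite and lower semicontinuous on the Baire space $\Omega\times\Omega$. So they are all continuous at each point of a dense set. Let $(a,b)$ be such a point, and let $\tau\in(s,t)$.

If $y\in D$ is close to $\ell(\tau)$, then the translate of $[a,b]$ by $y-\ell(\tau)$ lies in $\Omega$. Continuity of $M_{s,t}$ therefore gives $g_D^\circ(\ell(\tau);b-a)\le M_{s,t}(a,b)$. Shrinking $[s,t]$ to $\tau$, we get
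$$g_D^\circ(\ell(\tau);b-a)\le(g\circ\ell)^\circ(\tau;1).$$
The right side equals $(g\circ\ell)'(\tau)$ for almost every $\tau$. By (2.1), $w(b)\le w(a)$. Such pairs are dense in $D\times D$, so $w$ is constant. $\square$

**Corollary 4.3.** *A locally Lipschitz function on a finite dimensional space preserves integrability if and only if its singular points form a null set on each line.*

In infinite dimensions an almost everywhere hypothesis is still sufficient, provided that it concerns restrictions to planes.

**Theorem 4.4.** *Let $\dim X\ge2$ and let $g$ be locally Lipschitz. Assume that for every two dimensional affine subspace $P$ and every line $\ell(t)=a+th$ in $P$,*
$$(g|_P)^\circ(\ell(t);h)=(g\circ\ell)'(t)\quad\text{for almost every }t.$$
*Then $g$ preserves integrability.*

*Proof.* Let $w$ be a defect of $g$ on a convex set $D$. Take distinct $a,b\in D$, and put $h=b-a$, $\ell(t)=a+th$ and $\Phi=(w+g)\circ\ell$.

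Let $e=\lambda(z-\ell(\tau_0))$, where $z\in D$, $\lambda\ge0$ and $\tau_0\in(0,1)$. For small $\sigma>0$,
$$\ell(\tau)+\sigma e=(1-\sigma\lambda)\,\ell\Big(\frac{\tau-\sigma\lambda\tau_0}{1-\sigma\lambda}\Big)+\sigma\lambda z.$$
This identity has two consequences. The cone $R$ generated by $D-\ell(\tau)$ is the same for all $\tau\in(0,1)$. Also, if $e\in R$ and $0<s<t<1$, then $\ell([s,t])+\sigma e\subset D$ for all small $\sigma>0$.

For rational $0<s<t<1$ and $n\in\mathbb N$, let $E_{s,t,n}$ consist of those $e\in\overline R$ for which
$$\frac{g(\ell(\tau)+\sigma e+\rho h)-g(\ell(\tau)+\sigma e)}{\rho}>\Phi[s,t]-\frac1n$$
for some $\tau\in[s,t]$ and $\sigma,\rho\in(0,1/n)$. This set is open in $\overline R$.

To see that it is dense, take $e\in R$. Fix $\sigma\in(0,1/n)$ so small that $\ell([s,t])+\sigma e\subset D$ and that the slope of $(w+g)(\ell(\cdot)+\sigma e)$ on $[s,t]$ exceeds $\Phi[s,t]-1/n$. By (2.1) there is $\tau\in[s,t]$ with
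$$g_D^\circ(\ell(\tau)+\sigma e;h)>\Phi[s,t]-1/n.$$
Hence there are points $y\in D$, arbitrarily close to $\ell(\tau)+\sigma e$, for which $(y-\ell(\tau))/\sigma\in E_{s,t,n}$. These vectors are arbitrarily close to $e$.

By Baire's theorem some $e$ lies in all the sets $E_{s,t,n}$. Let $P$ be a plane containing $\ell(\mathbb R)$ and $a+e$. Letting $n\to\infty$, we find in each rational interval $[s,t]\subset(0,1)$ a point $\tau$ with
$$(g|_P)^\circ(\ell(\tau);h)\ge\Phi[s,t].$$
By upper semicontinuity, $\Phi'(\tau)\le(g|_P)^\circ(\ell(\tau);h)$ wherever $\Phi$ is differentiable. The hypothesis now gives $(w\circ\ell)'\le0$ almost everywhere, so $w(b)\le w(a)$. Thus $w$ is constant. $\square$

## 5. Two singular points. Examples

Poulsen [10] constructed an infinite dimensional metrizable Choquet simplex with dense extreme points. Every infinite dimensional Banach space contains an affinely homeomorphic copy of it. To see this, take continuous affine functions $a_n$ on the simplex that separate points and satisfy $|a_n|\le1$. Take also a biorthogonal system $(e_n,e_n^*)$ with $\|e_n\|=1$. The required embedding is $\sum2^{-n}a_n(\cdot)e_n$.

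In this section $C\subset X$ is a compact convex set with more than one point and with dense extreme points. Its closed linear span $Y$ is separable. Choose $p_n\in X^*$, $n\ge1$, such that
$$\|p_n\|<1,\qquad\sup_n\langle p_n,h\rangle=\|h\|\quad\text{for }h\in Y.\tag{5.1}$$

Let $H$ be the Hilbert space of square summable sequences. Define $A:X\to H$ by $Ax=(2^{-n}\langle p_n,x\rangle)_n$. Then $\|A\|\le1$, and $A$ is an affine homeomorphism of $C$ onto $S=AC$. If $\nu_n$ denotes $2^n$ times the $n$-th unit vector of $H$, then $A^*\nu_n=p_n$.

We write $B(y,r)$ for a closed ball in $H$. Call $\Gamma\in C^\infty(H)$ *short* if $\|A^*\nabla\Gamma(z)\|<1$ for all $z$. In that case $\Gamma\circ A$ is 1-Lipschitz.

**Lemma 5.1.** *Let $\Gamma$ be short, $y\in H$, $n\in\mathbb N$ and $r>0$. There is $\beta\in C^\infty(H)$, supported in $B(y,r)$ and with $|\beta|\le r$, such that $\Gamma+\beta$ is short and $\nabla(\Gamma+\beta)(y)=\nu_n$.*

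*Proof.* Put $\zeta=\nu_n-\nabla\Gamma(y)$. Choose $\kappa>0$ with
$$\max\{\|p_n\|,\|A^*\nabla\Gamma(y)\|\}+2\kappa<1.$$
Take $r'\in(0,r]$ such that $\|\zeta\|r'\le r$ and $\|\nabla\Gamma(z)-\nabla\Gamma(y)\|\le\kappa$ on $B(y,r')$.

Since $\int_0^{r'}ds/s=\infty$, there is a $C^\infty$ function $\eta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r',\infty)$, and satisfies $s|\eta'(s)|\,\|\zeta\|\le\kappa$. Put
$$\beta(z)=\eta(\|z-y\|)\langle\zeta,z-y\rangle.$$
For $0<s=\|z-y\|\le r'$,
$$\nabla(\Gamma+\beta)(z)=(1-\eta(s))\nabla\Gamma(y)+\eta(s)\nu_n+\big(\nabla\Gamma(z)-\nabla\Gamma(y)\big)+\eta'(s)\langle\zeta,z-y\rangle\frac{z-y}s .$$
Each of the last two terms has norm at most $\kappa$, so $\Gamma+\beta$ is short. The other assertions are immediate. $\square$

On open sets, Lipschitz functions with maximal subdifferential are abundant, see Borwein and Wang [2] and Daniilidis and Flores [4]. By Theorem 4.2, such a function on $X$ must have a non-null set of singular points on some line. Relative to $C$, two singular points per line are enough.

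**Theorem 5.2.** *Let $C$ be a compact convex subset of a Banach space $X$, with more than one point and with dense extreme points. There is a 1-Lipschitz function $g:X\to\mathbb R$ such that:*

(i) *the restriction of $g$ to each line is $C^\infty$ outside a set of at most two points;*

(ii) *$\partial(\iota_C+g)(x)=\partial(\iota_C-g)(x)=N_C(x)+B_{X^*}$ for every $x\in C$.*

*Moreover, $\partial(\iota_C+q)\subset\partial(\iota_C\pm g)$ for every 1-Lipschitz $q:X\to\mathbb R$. Thus neither $\iota_C+g$ nor $\iota_C-g$ is integrable, although $\iota_C$, $g$ and $-g$ are.*

*Proof.* The set $C$ has no isolated points. So we can choose distinct extreme points $y_k$ and indices $n(k)$ such that $\{y_k:n(k)=n\}$ is dense in $C$ for every $n$. Put $z_k=Ay_k$ and
$$Z_k=\{(z+z')/2:\ z,z'\in S,\ \|z-z'\|\ge1/k\}.$$
The set $Z_k$ is compact. It does not contain $z_k$, because $z_k$ is an extreme point of $S$.

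Put $d_1=1$, and $d_k=\min_{j<k}\|z_k-z_j\|$ for $k>1$. Choose $r_k>0$ such that
$$B(z_k,r_k)\cap Z_k=\emptyset,\qquad r_k\le\min\{2^{-k},\ d_k/2,\ 2^{-k}d_k^2\}.$$
Start with $\Gamma_0=0$. Lemma 5.1 gives short functions $\Gamma_k=\Gamma_{k-1}+\beta_k$, where $\beta_k$ is supported in $B(z_k,r_k)$, $|\beta_k|\le r_k$, and $\nabla\Gamma_k(z_k)=\nu_{n(k)}$. They converge uniformly to a function $\Gamma$, and $g=\Gamma\circ A$ is 1-Lipschitz.

(i) Let $\ell$ parametrize a line. We may assume that $A\ell$ is nonconstant. The set $\Delta=\{t:A\ell(t)\in S\}$ is then a compact interval, possibly degenerate or empty.

If $t\notin\Delta$, a neighbourhood of $A\ell(t)$ meets only finitely many of the balls $B(z_k,r_k)$. If $t$ is interior to $\Delta$, then $A\ell$ maps a fixed neighbourhood of $t$ into $Z_k$ for all large $k$. In both cases $g\circ\ell$ is a finite sum of smooth functions near $t$. Only the endpoints of $\Delta$ remain.

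(ii) Let $j>k$. On the support of $\beta_j$ we have $\|z-z_k\|\ge d_j/2$. Hence $|\beta_j(z)|\le4\cdot2^{-j}\|z-z_k\|^2$ for all $z$, and so
$$|\Gamma(z)-\Gamma_k(z)|\le4\|z-z_k\|^2.$$
Therefore $g$ is Fréchet differentiable at $y_k$, with derivative $p_{n(k)}$. By (5.1) and the choice of the $y_k$,
$$(\pm g)_C^\circ(x;h)=\|h\|,\qquad x\in C,\ h\in Y.$$
Since $T_C(x)\subset Y$, Lemma 2.1(b) gives
$$(\iota_C\pm g)^\circ(x;\cdot)=\|\cdot\|+\iota_{T_C(x)}.$$
This is the support function of the weak\* closed convex set $N_C(x)+B_{X^*}$, which proves (ii).

The inclusion for $q$ also follows from Lemma 2.1(b). Taking for $q$ the zero function, and then a functional of norm at most one that is nonconstant on $C$, we see that $\iota_C\pm g$ are not integrable. Finally, $\pm g$ are integrable by (i) and Theorem 4.2 with $v=0$, and $\iota_C$ is integrable by Theorem 3.1 with $g_1=g_2=0$. $\square$

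By [6, Theorems 3.9 and 5.2], a proper lower semicontinuous function is integrable if its restrictions to lines are semi-convex with a common $\varphi$. Our second example shows that this fails when $\varphi$ may depend on the line, even if all finite dimensional sections are semi-convex. It also shows that differentiability at the two exceptional points does not help.

We use the following facts about a metrizable Choquet simplex $S$, see [9, Sections 1, 10 and 11]. Each $z\in S$ is the barycentre of a unique probability measure $\mu_z$ carried by the extreme points, and the map $z\mapsto\mu_z$ is affine. The only probability measure on $S$ whose barycentre is a given extreme point is the Dirac measure at that point.

**Theorem 5.3.** *Let $C$ be a copy of Poulsen's simplex in a Banach space $X$. There is a 1-Lipschitz, everywhere Fréchet differentiable function $g:X\to\mathbb R$ such that, with $f=\iota_C+g$:*

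(i) *the restriction of $g$ to each line is $C^\infty$ outside a set of at most two points;*

(ii) *for every finite dimensional affine subspace $F$ meeting $C$, the function $g$ agrees on $F\cap C$ with a $C^\infty$ function, and $f|_F$ is semi-convex with a quadratic $\varphi$;*

(iii) *there are continuum many proper lower semicontinuous functions $u$ with $\partial u=\partial f$, no two of which differ by a constant.*

*Proof.* Fix one of the functionals $p_n$ that is nonconstant on $C$, and call it $p$. Write $p=\pi\circ A$ with $\pi\in H^*$. Let $K\subset p(C)$ be a Cantor set of positive measure, and put
$$W=\{x\in C:\langle p,x\rangle\in K\}.$$
This set is compact. It is nowhere dense in $C$, because every nonempty relatively open subset of $C$ contains a segment on which $p$ is nonconstant.

Take a sequence $(x_k,n(k))$ that repeats infinitely often each pair $(x,n)$, where $n\in\mathbb N$ and $x$ runs through a countable dense subset of $W$. Choose distinct extreme points $y_k\in C\setminus W$ with $\|y_k-x_k\|<1/k$. Put $z_k=Ay_k$ and $d_k=\operatorname{dist}(z_k,AW)$. Then $d_k>0$ and $d_k\to0$.

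All cluster points of $(z_k)$ lie in $AW$, and $\pi(z_k)\notin K$. So there are pairwise disjoint balls $\widehat B_k=B(z_k,R_k)$ that miss $\pi^{-1}(K)$.

As $z\to z_k$ in $S$, every weak\* cluster point of the measures $\mu_z$ has barycentre $z_k$. Hence $\mu_z$ tends weak\* to the Dirac measure at $z_k$. We can therefore choose $0<r_k\le\min\{R_k,d_k/2,d_k^2\}$ such that, with $B_k=B(z_k,r_k)$,
$$\mu_z(\widehat B_k)>1/2\qquad\text{for }z\in S\cap B_k.\tag{5.2}$$

Apply Lemma 5.1 to the zero function. It gives short functions $\beta_k$, supported in $B_k$, with $|\beta_k|\le r_k$ and $\nabla\beta_k(z_k)=\nu_{n(k)}$. Put $\Gamma=\sum\beta_k$ and $g=\Gamma\circ A$.

The supports are disjoint, so the partial sums are short and $g$ is 1-Lipschitz. Off $AW$ the sum is locally finite, and everywhere $|\Gamma(z)|\le4\operatorname{dist}(z,AW)^2$. Thus $\Gamma$ and $g$ are everywhere Fréchet differentiable. Also, $g'(y_k)=p_{n(k)}$.

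We claim that points $\xi_k\in S\cap B_k$, taken from finitely many different balls, are affinely independent. Suppose that $\sum c_k\xi_k=0$ and $\sum c_k=0$. Since $z\mapsto\mu_z$ is affine, $\sum c_k\mu_{\xi_k}=0$. Evaluate this measure on each of the disjoint sets $\widehat B_j$ and sum over $j$:
$$\sum_j|c_j|\,\mu_{\xi_j}(\widehat B_j)\le\sum_j\sum_{k\ne j}|c_k|\,\mu_{\xi_k}(\widehat B_j)\le\sum_k|c_k|\big(1-\mu_{\xi_k}(\widehat B_k)\big).$$
By (5.2) all $c_k$ vanish, which proves the claim. Consequently, the intersection of $S$ with a $d$-dimensional affine subspace meets at most $d+1$ of the balls $B_k$.

(i) Let $\ell$ and $\Delta$ be as in the proof of Theorem 5.2. The segment $A\ell(\Delta)$ meets at most two balls, so $g\circ\ell$ is $C^\infty$ in the interior of $\Delta$. Off $\Delta$ the sum is locally finite.

(ii) On $F\cap C$ the function $g$ is a finite sum of the functions $\beta_k\circ A$. The second derivative along $F$ of this finite sum is bounded on the compact set $F\cap C$. So $f|_F$ becomes convex after adding a multiple of the square of a Euclidean norm.

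(iii) Let $\theta:\mathbb R\to[-1,1]$ be measurable and vanish off $K$. Put
$$\psi(t)=\int_0^t\theta(s)\,ds,\qquad q=g+\psi\circ p.$$
Near each point of $A^{-1}(B_k)$ the function $\psi\circ p$ is constant. Hence $\sum_{k\le m}\beta_k\circ A+\psi\circ p$ is locally 1-Lipschitz, and so 1-Lipschitz, for every $m$. It follows that $q$ is 1-Lipschitz. Moreover, $q'(y_k)=p_{n(k)}$.

If $x\in C\setminus W$, then $q-g$ is constant near $x$. If $x\in W$, then $x$ is a cluster point of $\{y_k:n(k)=n\}$ for every $n$, and (5.1) gives
$$q_C^\circ(x;h)=\|h\|=g_C^\circ(x;h),\qquad h\in Y.$$
By Lemma 2.1(b), $\partial(\iota_C+q)=\partial f$ at every point. Since $K\subset p(C)$, two choices of $\theta$ that differ on a set of positive measure give functions $\iota_C+q$ that do not differ by a constant. $\square$

Theorem 3.1, Corollary 4.3 and Theorem 5.2 together give the exact threshold.

**Corollary 5.4.** *Let $X$ be a Banach space and $m\ge0$ an integer. The following are equivalent:*

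(a) *every locally Lipschitz function on $X$ with at most $m$ singular points on each line preserves integrability;*

(b) *$m\le1$ or $\dim X<\infty$.*
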